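# Rotation and Chaos in the Normalized Mean-Shift Process with Two Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shift becomes a K-means-like clustering process when the weight of each data point is normalized over the cluster centers. This process is studied for all radial kernels with a non-increasing, integrable profile. It is shown to converge on every finite data set if and only if the kernel is Gaussian. For every other kernel there is a finite data set in three dimensions on which two centers, started anywhere in an open set, revolve forever. If such a kernel also decays faster than every power, two centers in a suitable dimension can iterate any continuous self-map of a cube, with arbitrarily small error per iteration. No smoothness of the kernel is assumed.

## 1 Introduction

Iterative clustering algorithms are usually justified by a quantity that every step improves. K-means lowers a sum of squared errors. The maximum-entropy algorithm of Rose, Gurewitz, and Fox [9] is an EM algorithm [4] and raises a likelihood. Teboulle [11] derives a large family of center-based methods from objective functions of this kind.

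Cheng [2, 3] connects these algorithms with mean shift. He lets each center move to a kernel-weighted mean of the data, and observes that one choice of weights makes the centers share each data point in proportion to their kernel values. A Gaussian kernel then gives maximum-entropy clustering, and high powers of any strictly decreasing kernel approach K-means. For *fixed* weights he shows that mean shift with any kernel climbs a "shadow" density. The sharing weights change at every step, so that argument does not apply to them. For which kernels does the process still converge?

Three lines of work come close to this question. Yamasaki and Tanaka [12] prove convergence for a wide class of kernels, with fixed weights. Qian, Zhang, and Chen [8] study the sharing process with two opposite centers, under the name Least Squares EM. For regular log-concave kernels they prove convergence from almost every start, when the data distribution is a balanced mixture of two translates of the kernel. Finally, Cheng singles out the Gaussian kernel as the one for which mean shift is a gradient mapping, and Franz et al. [5] reach a similar conclusion for the drift fields of generative models. That property does not decide convergence, since fixed-weight mean shift converges for many kernels that lack it.

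In this paper we prove that the Gaussian kernel is the only one for which the process always converges. For every other kernel in Cheng's class, convergence fails with two centers, on a finite unweighted data set in $\mathbb R^3$, from an open set of initial positions. If the profile $k$ of such a kernel satisfies $r^{q+1}k(r)\to0$, two centers in $\mathbb R^{2q+3}$ can also iterate any continuous self-map of a $q$-dimensional cube, up to a prescribed error at each iteration. The data sets depend on the kernel, and we do not bound their size. Dimensions one and two are left open.

The method is to build data with an attracting sphere of fixed points, and then to set this sphere in slow motion by adding a little more data. Realizing vector fields near degenerate equilibria is a strategy known from Poláčik's work on parabolic equations [7], and Tao [10] studies universality for potential wells. That non-reciprocal forces can turn a circle of equilibria into a rotation is familiar in physics [6]. The difficulties here are that data cannot have negative weight, that only two centers are available, and that the kernel may be discontinuous or very close to a Gaussian.

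The process is defined in Section 2. Section 3 shows how the data can steer two centers. Section 4 settles the convergence question, and Section 5 gives the simulation theorem with examples.

## 2 The Normalized Mean-Shift Process

Let $X$ be a Euclidean space and let the *data* $S\subset X$ be finite. Following [2], a *kernel* is a function $K(x)=k(|x|^2)$ whose *profile* $k:[0,\infty)\to[0,\infty)$ is non-increasing, with $0<\int_0^\infty k(r)dr<\infty$. We take $k(0)=k(0+)$ and need no other continuity. Put
$$\lambda=\sup\{|x|:K(x)>0\}\in(0,\infty].$$
The kernel is *Gaussian* if $k(r)=Ce^{-\beta r}$.

The *normalized process* moves all centers $t_j$ simultaneously by
$$t_j\leftarrow\frac{\sum_{s\in S}K(s-t_j)w(s)s}{\sum_{s\in S}K(s-t_j)w(s)},\qquad w(s)=\frac1{\sum_iK(s-t_i)}.\tag{1}$$
These are equations (6) and (7) of [2]. A data point reached by no center is omitted, and a center that reaches no data stays in place. Neither case occurs in our constructions. A prime on a state variable denotes its value after one step.

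Write two centers as $t_1=c+u$ and $t_2=c-u$. Their shares of the point $s$ are $(1\pm\psi_u(s-c))/2$, where, with $0/0=0$,
$$\psi_u(s)=\Psi(|s|^2+|u|^2,\,s\cdot u),\qquad \Psi(R,z)=\frac{k(R-2z)-k(R+2z)}{k(R-2z)+k(R+2z)}.\tag{2}$$
Note that $|\psi_u|\le1$ and $(s\cdot u)\psi_u(s)\ge0$.

We first replace $S$ by a density, and return to finite sets in Theorem 4. Fix $n\ge2$, let $X=\mathbb R^n\times\mathbb R$, and write $s=(p,y)$. We identify $\mathbb R^n$ with the hyperplane $y=0$, and denote its unit sphere by $\mathbb S$ and its first coordinate vector by $e$.

For $0<a<\lambda$, a real function $f$ on $X$ is *$a$-admissible* if it is smooth, even in $p$, even in $y$, and compactly supported in
$$\{y\ne0,\ |s|^2+a^2<\lambda^2\}.$$
It is *round* if it depends on $p$ only through $|p|$.

Consider pairs near the sphere $\Sigma_a=\{(a\theta,-a\theta):\theta\in\mathbb S\}$. Every point in the support of an $a$-admissible probability density $f$ is reached by a center, and $f$ has mean zero. So (1) becomes
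$$u'=\frac{1}{1-b^2}\int s\,\psi_u(s-c)f(s)ds,\qquad c'=-bu',\qquad b=\int\psi_u(s-c)f(s)ds.\tag{3}$$

These integrals are smooth in $(c,u)$ near $\Sigma_a$, whatever the kernel. Indeed, the support of $f$ misses the line through the centers. After a partition of unity we may therefore use $|s-t_1|^2$ and $|s-t_2|^2$ as two of the integration variables, and the centers then appear only in smooth factors.

By symmetry, the set where $c=0$ and $u\in\mathbb R^n$ is invariant. On it the process is
$$u'=M_f(u):=\int p\,\psi_u(s)f(s)ds.\tag{4}$$
We use this linear notation for signed $f$ too. If $f$ is round, then $M_f(\tau\theta)=N(\tau)\theta$, where $N(\tau)=\int p_1\psi_{\tau e}f$. For round $f$ we define three *multipliers*,
$$\kappa_0=N'(a),\qquad \kappa_1=-a\int\psi_{ae}\,\partial_1f,\qquad \kappa_2=\frac1a\int\psi_{ae}\left[p_1\partial_y(yf)-y^2\partial_1f\right],\tag{5}$$
where $\partial_1=\partial/\partial p_1$.

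If $N(a)=a$, then $\Sigma_a$ consists of fixed points. Let $u_y$ be the last coordinate of $u$. At $(a\theta,-a\theta)$, the derivative of $(c',u_y')$ with respect to $(c,u_y)$ is
$$(c,u_y)\mapsto\big(\kappa_1(\theta\cdot c)\theta,\ \kappa_2u_y\big).\tag{6}$$
To obtain $\kappa_1$, write $b=\int\psi_u(s)f(s+c)ds$ and differentiate. To obtain $\kappa_2$, let $O$ be a rotation of the $(p_1,y)$-plane, write the image of $u=O(ae)$ as $\int Os\,\psi_{ae}(s)f(Os)ds$, and differentiate in the angle. The cross terms vanish because $u'$ is even in $c$ and $c'$ is odd in $c$.

## 3 Steering Properties

Our first result makes some $\Sigma_a$ an attracting sphere of fixed points. It uses the decay condition
$$r^{n/2}k(r)\to0\quad\text{as }r\to\infty.\tag{7}$$
For $n=2$ this holds for every kernel, since $k$ is monotone and integrable.

**Theorem 1.** Under (7), there are $a\in(0,\lambda)$ and a round $a$-admissible probability density $f_0$ for which $N(a)=a$ and $|\kappa_0|,|\kappa_1|,|\kappa_2|<1$.

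**Proof.** *Step 1: a density in the hyperplane.* We find a smooth, compactly supported, radial probability density $\varphi$ on $\mathbb R^n$ and numbers $0<a_1<a_2$ such that
$$N(a_1)>a_1,\qquad N(a_2)<a_2,\qquad a_2\|\partial_1\varphi\|_1<1,\qquad |p|^2+a_2^2<\lambda^2\text{ on }\operatorname{supp}\varphi.\tag{8}$$
Here $N$ is computed with $\varphi$ placed in $y=0$.

For the standard normal density, the mean of $|p_1|$ and the $L^1$ norm of the first partial derivative both equal $\sqrt{2/\pi}$. A smooth radial cutoff gives a compactly supported density $\varphi_1$ for which both are below $0.9$. Put $\varphi_\sigma(p)=\sigma^{-n}\varphi_1(p/\sigma)$ and $a_2=\sigma$.

Suppose first that $k$ is positive and continuous, and take $\varphi=\varphi_\sigma$. The last three conditions in (8) hold for every $\sigma$. With $L=\log K$ we have
$$\psi_{\tau e}(p)=\tanh\tfrac12\big(L(p-\tau e)-L(p+\tau e)\big).$$
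As $\tau\to0$, the argument of $\tanh$ tends to zero uniformly on the support, and its product with $p_1$ is nonnegative. Hence
$$\lim_{\tau\to0}\frac{N(\tau)}\tau=\int L\,\partial_1(p_1\varphi_\sigma)=\frac1n\int L\operatorname{div}(p\varphi_\sigma)=-\frac\sigma n\frac{d}{d\sigma}\int L\varphi_\sigma.\tag{9}$$
By (7), $\log(|p|^nK(p))$ is bounded above and tends to $-\infty$ at infinity. Fatou's lemma gives $\int L\varphi_\sigma+n\log\sigma\to-\infty$ as $\sigma\to\infty$. So (9) exceeds $1$ for some $\sigma$, and a small $a_1$ completes (8).

Otherwise $k$ has bounded support or a jump. Rescale so that the end of the support, or the jump, is at $r=1$. Then $k>0$ on $[0,1)$, and there is $\vartheta<1$ with $k(r_2)\le\vartheta k(r_1)$ whenever $r_1<1<r_2$.

For small $\sigma$, put $\delta=\sigma^{3/2}$ and $a_1=4\delta$. Let $\tilde\varphi$ be a smooth radial probability density supported in $1-2\delta<|p|<1-\delta$, with $\|\partial_1\tilde\varphi\|_1=O(1/\delta)$. Take
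$$\varphi=(1-\sigma/20)\varphi_\sigma+(\sigma/20)\tilde\varphi.$$
On the part of the shell where $p_1>1/2$ we have $|p-a_1e|<1<|p+a_1e|$, so $\psi_{a_1e}\ge(1-\vartheta)/(1+\vartheta)$ there. Thus $N(a_1)$ is at least a fixed positive multiple of $\sigma$, and exceeds $a_1$. Moreover,
$$N(a_2)\le0.95\sigma,\qquad a_2\|\partial_1\varphi\|_1\le0.9+O(\sigma^{1/2}),\qquad (1-\delta)^2+\sigma^2<1.$$
This gives (8) for small $\sigma$.

*Step 2: thickening.* Let $\chi$ be a smooth even probability density with compact support in $\mathbb R\setminus\{0\}$, and put $f(p,y)=\varphi(p)\chi(y/\eta)/\eta$. This is $a_2$-admissible for small $\eta$.

The profile has only countably many discontinuities. So if $\eta\to0$ and $a\to a_*\in[a_1,a_2]$, then $\psi_{ae}(p,\eta y)\to\psi_{a_*e}(p,0)$ for almost every $p$ in the support. By dominated convergence, the first two inequalities of (8) hold for $f$ when $\eta$ is small. For the same reason,
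$$\kappa_2=\frac1a\iint\psi_{ae}(p,\eta y)\left[p_1\varphi\,(y\chi)'-\eta^2y^2\chi\,\partial_1\varphi\right]dp\,dy$$
tends to zero uniformly for $a\in[a_1,a_2]$, because $\int(y\chi)'=0$. Fix $\eta$ so small that also $|\kappa_2|<1$ on this interval. There we have $|\kappa_1|\le a_2\|\partial_1\varphi\|_1<1$ as well.

*Step 3: a lower bound for $\kappa_0$.* Fix all coordinates of $s$ except $x=p_1$, and write $\psi_a(x)$ for $\psi_{ae}(s)$. Let $m(x)$ equal $0$ for $x<0$, $\psi_a(x)$ on $[0,a]$, and $1$ for $x>a$. Since $k$ is non-increasing, $m$ is non-decreasing, and for $\delta>0$,
$$\begin{aligned}
&\psi_{a+\delta}(x)\ge\psi_a(x)&&\text{if }x\ge a+\delta,\\
&\psi_{a+\delta}(x)\ge m(x-\delta),\quad\psi_a(x)\le m(x)&&\text{if }0<x<a+\delta.
\end{aligned}$$
Now $\int(m(x)-m(x-\delta))dx=\delta$, and the integrand of $N$ is even in $x$. So this line contributes at least $-2(a+\delta)\delta\sup_xf$ to $N(a+\delta)-N(a)$. Since $2\sup_xf\le\int|\partial_1f|dx$, we get
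$$N'(a)\ge-a\|\partial_1\varphi\|_1>-1\quad\text{on }[a_1,a_2].$$

*Step 4: an upper bound for $\kappa_0$.* Let $f^*$ be a round $a_2$-admissible probability density supported in $|p|<a_1$. Its function $N^*$ satisfies $N^*(\tau)<\tau$ on $[a_1,a_2]$. The smooth function
$$\nu(\tau)=\frac{N(\tau)-\tau}{\tau-N^*(\tau)}$$
is positive at $a_1$ and negative at $a_2$. Just to the left of its first zero there are points $a$ with $\nu'(a)<0$ and with $\nu(a)>0$ arbitrarily small. For $f_0=(f+\nu(a)f^*)/(1+\nu(a))$, the corresponding function $N_0$ satisfies
$$N_0(\tau)-\tau=\frac{(\tau-N^*(\tau))(\nu(\tau)-\nu(a))}{1+\nu(a)}.$$
Hence $N_0(a)=a$ and $N_0'(a)<1$. The multipliers are linear in the density, so the strict bounds of Steps 2 and 3 survive when $\nu(a)$ is small. □

For a Gaussian kernel, $\Psi(R,z)=\tanh2\beta z$ does not depend on $R$. The next theorem shows that for every other kernel, the effect of changing $R$ cannot be imitated by rescaling $z$ and $\Psi$.

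**Theorem 2.** Let $0<a<\lambda$, and regard $\Psi$ as a distribution on
$$D=\{(R,z):a^2+z^2/a^2<R<\lambda^2\}.$$
No derivative $\partial_z^j\Psi$, $j\ge0$, vanishes identically. If $K$ is not Gaussian, then $\Psi$, $z\Psi_z$, and $\Psi_R$ are linearly independent.

**Proof.** Consider the following two relations on $D$.

(A) $Z^j\Psi=0$, where $Z=\partial_z$.

(B) $Z\Psi+\alpha\Psi=0$, where $Z=\beta z\partial_z+\gamma\partial_R$ and $(\beta,\gamma)\ne(0,0)$.

It suffices to show that (A) is impossible and that (B) forces $K$ to be Gaussian. Suppose one of them holds. Along almost every integral curve of $Z$, the function $\Psi$ then agrees almost everywhere with a polynomial of bounded degree in the flow time, or with a multiple of a fixed exponential. Put $r_1=R-2z$ and $r_2=R+2z$.

First, $k$ is positive. If $\lambda<\infty$, the line $r_2=\lambda^2$ meets $D$ in a segment, and $Z$ is transverse to this segment somewhere. We have $\Psi=1$ on one side and $\Psi<1$ on the other. This is impossible for an analytic function of the flow time.

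Second, $\ell=\log k$ is smooth on $(0,\infty)$. Put
$$\Delta=2\operatorname{artanh}\Psi=\ell(r_1)-\ell(r_2).$$
Locally $|\Psi|$ is bounded away from $1$, so every $Z^i\Delta$ is locally bounded where $Z\neq0$. In the coordinates $(r_1,r_2)$, the set $D$ consists of the pairs $(|s-ae|^2,|s+ae|^2)$ with $s\notin\mathbb Re$. Each positive value of $r_1$ therefore occurs in an open rectangle in $D$ on which $Zr_1\ne0$. There
$$\frac{Z^i\Delta}{(Zr_1)^i}=\ell^{(i)}(r_1)+\sum_{l<i}c_l\,\ell^{(l)}(r_1)+\sum_{l\le i}d_l\,\ell^{(l)}(r_2)$$
as distributions, with smooth coefficients $c_l,d_l$. Integrate against a test function of $r_2$ with integral one. The last sum becomes a smooth function of $r_1$. By induction on $i$, every $\ell^{(i)}$ is locally bounded, so $\ell$ is smooth.

Let $g=-\ell'\ge0$. Since $k$ is integrable, $g$ does not vanish identically on $(a^2,\infty)$. For $R>a^2$, Taylor's formula gives
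$$\Psi(R,z)=2g(R)z+\tfrac43\big(g''(R)-2g(R)^3\big)z^3+O(z^5).\tag{10}$$

Assume (A). Each $\Psi(R,\cdot)$ is an odd polynomial; let $d\ge1$ be the largest degree that occurs. The identity $\Delta_z+2\Delta_R=4g(r_2)$ reads
$$g(R+2z)=\frac{\Psi_z+2\Psi_R}{2(1-\Psi^2)}.\tag{11}$$
Thus $g$ is rational near every point of $(a^2,\infty)$, and so it is a single rational function on that interval. Using (11) at a value of $R$ where the degree is $d$, we find $g(r)=O(r^{-d})$ at infinity.

If $d=1$, then (10) gives $g''=2g^3$. Writing $g(r)=\mu/r+O(r^{-2})$, we get $\mu=\mu^3$, so $\mu\le1$. For every odd $d$, then, $g(r)\le1/r+O(r^{-2})$. It follows that $k(r)$ is at least a positive multiple of $1/r$ for large $r$, contradicting integrability.

Assume (B). The coefficients of $z$ and $z^3$ give
$$\gamma g'+(\alpha+\beta)g=0,\qquad \gamma(g''-2g^3)'+(\alpha+3\beta)(g''-2g^3)=0.\tag{12}$$
If $\gamma=0$, then $\alpha=-\beta\ne0$, so $z\Psi_z=\Psi$. This makes $\Psi$ linear in $z$, which we have excluded.

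So $\gamma\ne0$, and $g=Ce^{\mu R}$ on $(a^2,\infty)$ with $C>0$. By the second equation, $C\mu^2e^{\mu R}-2C^3e^{3\mu R}$ is a multiple of a single exponential. Hence $\mu=0$, and (12) gives $\alpha=\beta=0$. Now (B) says $\Psi_R=0$, that is, $g(r_1)=g(r_2)$ throughout $D$. So $g$ is locally constant on all of $(0,\infty)$, and $K$ is Gaussian. □

We use this to control the radial and tangential effects of a perturbation separately. For a function on $\mathbb S$, the symbol $\nabla$ denotes the spherical gradient.

**Theorem 3.** Let $0<a<\lambda$, and let $Q$ be a homogeneous polynomial on $\mathbb R^n$ of even degree $j\ge2$. There is an $a$-admissible function $f$ such that, for $\tau$ near $a$ and $\theta\in\mathbb S$,
$$M_f(\tau\theta)=A(\tau)\nabla Q(\theta)+B(\tau)Q(\theta)\theta,\tag{13}$$
where $A$ and $B$ are smooth and $A(a)$ has any prescribed value. If $j=2$ and $K$ is not Gaussian, then $A(a)$, $A'(a)$, and $B(a)$ can all be prescribed.

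**Proof.** Let $\chi(x,r)$ be a test function on $\{x^2<r<\lambda^2-a^2\}$ that is even in $x$. There is a test function $\varphi(p,r)$ on $\{|p|^2<r<\lambda^2-a^2\}$, radial in $p$, whose integral over $p_2,\dots,p_n$ is $\chi(p_1,r)$. This is the inversion of the Radon transform for radial functions: define the Fourier transform in $p$ by $\hat\varphi(\xi,r)=\hat\chi(|\xi|,r)$, and apply the Paley–Wiener theorem for the support. Put
$$f(p,y)=|y|\,\big(Q(\partial_p)\varphi\big)(p,|p|^2+y^2).$$
This function is admissible. In the variables $p$ and $r=|s|^2$, the measure $f\,ds$ becomes $Q(\partial_p)\varphi\,dp\,dr$.

Let $G(R,z)=\int_0^z\Psi(R,v)dv$. For $(\rho,|u|)$ near $(a^2,a)$, integration by parts gives
$$\iint G(r+\rho,p\cdot u)\,Q(\partial_p)\varphi\,dp\,dr=Q(u)J(\rho,|u|),\tag{14}$$
where
$$J(\rho,\tau)=\iint(\partial_z^{j-1}\Psi)(r+\rho,\tau x)\chi(x,r)\,dx\,dr.$$
The last integral is a distributional pairing and is smooth in $(\rho,\tau)$. The gradient of (14) in $u$, evaluated afterwards at $\rho=|u|^2$, is $M_f(u)$. So (13) holds with
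$$A=\tau^{j-1}J,\qquad B=j\tau^{j-1}J+\tau^jJ_\tau,$$
where $J$ and $J_\tau$ are taken at $(\tau^2,\tau)$.

The substitution $(R,z)=(r+a^2,ax)$ carries the domain of $\chi$ onto $D$. The distribution $\partial_z^{j-1}\Psi$ is even in $z$, and nonzero by Theorem 2. Hence $A(a)$ can take any value.

Let $j=2$. At $(a^2,a)$, the numbers $J$, $aJ_\tau$, $J_\rho$ are the pairings of $\chi$ with the even distributions $\Psi_z$, $z\Psi_{zz}$, $\Psi_{zR}$. Suppose these satisfy a linear relation with coefficients $\alpha,\beta,\gamma$. Then
$$(\alpha-\beta)\Psi+\beta z\Psi_z+\gamma\Psi_R$$
is independent of $z$. It is also odd in $z$, so it vanishes. For non-Gaussian $K$, Theorem 2 gives $\alpha=\beta=\gamma=0$. Thus $(J,J_\tau,J_\rho)$ can take any value, and so can
$$\big(A(a),A'(a),B(a)\big)=\big(aJ,\ J+aJ_\tau+2a^2J_\rho,\ 2aJ+a^2J_\tau\big).\qquad\square$$

We now combine two perturbations. One makes the distance between the centers depend on their direction. The other turns the pair with a force proportional to the change in that distance. Their joint effect is not a gradient.

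**Theorem 4.** Let $K$ be a non-Gaussian kernel satisfying (7), and let $a$ be as in Theorem 1. Let $V$ be a smooth even function on $\mathbb S$, and put
$$Y(\theta)=(\theta_1^2+\theta_2^2)(-\theta_2,\theta_1,0,\dots,0)+\nabla V(\theta).\tag{15}$$
For a pair of centers, let $\theta$ be the direction of the projection of $t_1$ on $\mathbb R^n$. For every $\eta>0$ there are a finite set $S\subset\mathbb R^{n+1}$, a number $h\in(0,\eta)$, and a bounded open set $\Omega$ of pairs such that (1) maps $\overline\Omega$ into $\Omega$, and on $\overline\Omega$,
$$|t_1-a\theta|+|t_2+a\theta|<\eta,\qquad|\theta'-\theta-hY(\theta)|<\eta h.\tag{16}$$
Moreover, $\Omega$ contains a pair with any given direction $\theta$, chosen continuously in $\theta$.

**Proof.** By approximation in $C^1$ we may assume that $V$ is an even polynomial. Put $Q_1=\theta_1^2-\theta_2^2$ and $Q_2=2\theta_1\theta_2$. Then
$$Y=\tfrac12(Q_1\nabla Q_2-Q_2\nabla Q_1)+\nabla V.$$

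Take $f_0$ and its multipliers from Theorem 1. Apply Theorem 3 to $Q_1$ with $(A(a),A'(a),B(a))=(0,0,1-\kappa_0)$, and to $Q_2$ with $(0,a,0)$. Let $f_1$ be the sum of the two resulting functions and of a round admissible function large enough to make $f_1\ge0$. The round term adds to $M_{f_1}(\tau\theta)$ only a multiple of $\theta$, with a coefficient that depends on $\tau$ alone.

Let $V_2$ be an even polynomial, to be chosen below. On $\mathbb S$ it agrees with a homogeneous polynomial of positive even degree. Apply Theorem 3 to that polynomial with $A(a)=a$, and again add a round function to obtain $f_2\ge0$. Let $f_\varepsilon$ be the probability density proportional to $f_0+\varepsilon f_1+\varepsilon^2f_2$.

For the moment, define $\theta$ and $\xi$ by $u=((a+\xi)\theta,u_y)$, and put $\zeta=(c,u_y)$. The map (3) for $f_\varepsilon$ is smooth in $(\theta,\xi,\zeta,\varepsilon)$ and preserves $\zeta=0$. By (6), there is $\kappa<1$ such that
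$$|\zeta'|\le\kappa|\zeta|\tag{17}$$
near $\Sigma_a$, for all small $\varepsilon$.

Round densities have no tangential effect when $\zeta=0$. So for $\xi=O(\varepsilon)$ and $|\zeta|\le\varepsilon^3$, formulas (4) and (13) give
$$\begin{aligned}
\xi'&=\kappa_0\xi+\varepsilon(1-\kappa_0)(Q_1(\theta)+C)+O(\varepsilon^2),\\
\theta'&=\theta+\varepsilon\xi\nabla Q_2(\theta)+\varepsilon^2\nabla V_2(\theta)+O(\varepsilon^3).
\end{aligned}\tag{18}$$
The constant $C$ comes from the round part and the total mass of $f_1$, and does not depend on $V_2$. We may therefore choose $V_2=V-\frac12Q_1Q_2-CQ_2$, so that $(Q_1+C)\nabla Q_2+\nabla V_2=Y$.

Put $E=\xi-\varepsilon(Q_1(\theta)+C)$, and define
$$\Omega=\{|E|<\varepsilon^{3/2},\ |\zeta|<\varepsilon^3\}.$$
On $\overline\Omega$, (18) gives
$$\theta'=\theta+\varepsilon^2Y(\theta)+O(\varepsilon^{5/2}),\qquad E'=\kappa_0E+O(\varepsilon^2).$$
With (17), this shows that $\overline\Omega$ is mapped into $\Omega$ for small $\varepsilon$. Defining $\theta$ from $t_1$ instead of $u$ changes it by $O(\varepsilon^3)$. So (16) holds with $h=\varepsilon^2$ when $\varepsilon$ is small. The pairs with $E=0$ and $\zeta=0$ give the continuous family. Fix such an $\varepsilon$.

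It remains to replace $f_\varepsilon$ by finite data. Take finite subsets $S_m$ of its support whose uniform distributions converge weakly to $f_\varepsilon$. Let $T_m\to T$ in $\overline\Omega$. The shares of $s$ are bounded, and they are jointly continuous at $(s,T)$ unless $s$ lies on one of countably many spheres. These spheres are null sets for $f_\varepsilon$. By the extended continuous mapping theorem, the step from $T_m$ with data $S_m$ tends to the step from $T$ with density $f_\varepsilon$.

By compactness, the maps converge uniformly on $\overline\Omega$. All the required inequalities are strict, so they hold for $S=S_m$ with $m$ large. □

The last step applies almost surely to a growing random sample from $f_\varepsilon$. The data points therefore need no exact symmetry or special position.

## 4 Convergence

The case $n=2$ of Theorem 4 answers the question of the introduction. The positive half of the answer is a standard EM argument, which we include for completeness.

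**Theorem 5.** If $K$ is Gaussian, the process (1) converges for every finite data set, in every dimension, with any number of centers and from every start.

If $K$ is not Gaussian, there are a finite set $S\subset\mathbb R^3$ and a nonempty open set of initial pairs from which two centers revolve forever, staying near opposite points of a circle. On this data set, no continuous function of the centers increases strictly at every step that moves them.

**Proof.** Let $K(x)=Ce^{-\beta|x|^2}$, and put
$$U(T)=\sum_{s\in S}\log\sum_jK(s-t_j),\qquad m_j=\sum_{s\in S}K(s-t_j)w(s).$$
Then $\partial U/\partial t_j=2\beta m_j(t_j'-t_j)$, and Jensen's inequality gives
$$U(T')-U(T)\ge\beta\sum_jm_j|t_j'-t_j|^2.$$
After one step the centers lie in the convex hull of $S$, where the $m_j$ are bounded above and away from zero. Hence, for a constant $\sigma>0$,
$$U(T')-U(T)\ge\sigma|\nabla U(T)|\,|T'-T|,$$
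and $U(T')=U(T)$ implies $T'=T$. A bounded sequence with these two properties, for a real analytic $U$, converges [1, Theorem 3.2].

Let $K$ be non-Gaussian. Condition (7) holds for $n=2$, so we may apply Theorem 4 with $V=0$ and a small $\eta$. Now $Y$ is the unit rotation field of the circle. By (16), every step from $\overline\Omega$ advances the angle of $\theta$ by an amount between $h/2$ and $2h$, and the centers remain within $\eta$ of $\pm a\theta$.

Finally, a continuous function attains its maximum over $\overline\Omega$ at some pair. The step from that pair moves the centers and stays in $\Omega$, so it cannot increase the function. □

Two is the least possible number of centers. A single center either jumps to the mean of the data or performs mean shift with a flat kernel. In the latter case it has finitely many possible positions after the first step, and each move raises the shadow density, so it stops.

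If $K$ is not Gaussian, neither is $K^\beta$. Theorem 5 therefore applies at every finite stage $\beta\ge1$ of Cheng's approach to K-means, with data depending on $\beta$.

For the symmetric density $f_\varepsilon$, the map (4) is the Least Squares EM update of [8], with $f_\varepsilon$ in place of the mixture. So for every non-Gaussian kernel, convergence of that algorithm in $\mathbb R^3$ requires some assumption on the data.

## 5 Simulation

The rotation can serve as a clock. The free potential $V$ in (15) then acts on the remaining coordinates as a potential that changes periodically in time, and this is enough to evaluate a function once per revolution.

**Theorem 6.** Let $q\ge1$, and let $K$ be a non-Gaussian kernel with $r^{q+1}k(r)\to0$. Let $F:\mathbb R^q\to[0,1]^q$ be continuous and let $\varepsilon>0$. There are a finite set $S\subset\mathbb R^{2q+3}$, a half-hyperplane $H$, an affine map $\Pi:\mathbb R^{2q+3}\to\mathbb R^q$, and an open set $\Omega_0$ of pairs with the following properties.

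(a) In every run of (1) from $\Omega_0$, the polygon through the successive positions of $t_1$ crosses $H$ infinitely often. Let $x_0$ be the image under $\Pi$ of its initial point, and $x_i$ that of its $i$th crossing. Then
$$|x_{i+1}-F(x_i)|<\varepsilon\quad\text{for all }i\ge0.\tag{19}$$

(b) For each $x\in[0,1]^q$ there is a pair in $\Omega_0$, depending continuously on $x$, for which $|x_0-x|<\varepsilon$.

**Proof.** Assume $\varepsilon<1/2$. After a translation, which can be absorbed into $\Pi$, we may replace the unit cube by $[2,3]^q$. Put $I=[1,4]^q$. Choose a smooth compactly supported $G:\mathbb R^q\to\mathbb R^q$ with $|G-F|<\varepsilon/4$ on $I$ and $G(x)=x$ on $-I$.

Write points of $\mathbb R^{2q}$ as $\omega=(x,v)$. Consider finite compositions of time-one gradient flows of smooth compactly supported potentials, and let $\mathcal G$ be their closure under locally uniform convergence. This class is closed under composition. By cutting off, it contains the time-one map of every complete smooth gradient flow. Quadratic potentials show that it contains all scalings $(x,v)\mapsto(\alpha x,\beta v)$ with $\alpha,\beta\ge0$.

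It also contains the shear $(x,v)\mapsto(x,v+G(x))$. Indeed, in the variable $\tilde v=v/\gamma$, the gradient flow of $\gamma\,v\cdot G(x)$ is
$$\dot x=\gamma^2DG(x)^{\mathsf T}\tilde v,\qquad\dot{\tilde v}=G(x).$$
The change of variable is a scaling, and as $\gamma\to0$ the time-one map tends to the shear. In the same way, $\mathcal G$ contains $(x,v)\mapsto(x+v,v)$. It therefore contains the composition
$$(x,v)\mapsto(x,0)\mapsto(x,G(x))\mapsto(0,G(x))\mapsto(G(x),G(x))\mapsto(G(x),0).\tag{20}$$

Let $\Gamma$ be a finite composition that approximates (20). Multiply its potentials by bumps of integral one in a variable $\phi$, supported in successive subintervals of $(0,\pi)$, and add them. This gives $W(\phi,\omega)$, compactly supported in $\omega$, such that the flow of
$$d\omega/d\phi=\nabla_\omega W(\phi,\omega)\tag{21}$$
from $0$ to $\pi$ is $\Gamma$. Extend $W$ by $W(\phi+\pi,\omega)=W(\phi,-\omega)$. The flow from $0$ to $2\pi$ is then $\omega\mapsto-\Gamma(-\Gamma(\omega))$. Since $G$ is the identity on $-I$, we can choose $\Gamma$ so that this map is within $\varepsilon/2$ of $(F(x),0)$ on the box $\mathcal B=I\times\{|v|\le1\}$.

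Take $n=2q+2$, so that (7) holds. For small $\delta$, use on $\mathbb S$ the coordinates
$$\theta=\Big(\sqrt{1-\delta^2|\omega|^2}\cos\phi,\ \sqrt{1-\delta^2|\omega|^2}\sin\phi,\ \delta\omega\Big).$$
The function $V=\delta^2W(\phi,\omega)$, extended by zero, is smooth and even on $\mathbb S$. For bounded $\omega$, the metric is $(1+O(\delta^2))d\phi^2$ plus $\delta^2$ times a metric in $\omega$ that is within $O(\delta^2)$ of the Euclidean one. So the field (15) reads
$$\dot\phi=1+O(\delta^2),\qquad\dot\omega=\nabla_\omega W+O(\delta^2).$$
Fix $\delta$ so small that every solution starting at $\phi=0$, $\omega\in\mathcal B$ has $\dot\phi>1/2$ during a full revolution, and completes it with $\omega$ within $3\varepsilon/4$ of $(F(x),0)$.

Now apply Theorem 4 to $V$, and put
$$H=\{p_2=0,\ p_1>0\},\qquad\Pi(p,y)=\frac{(p_3,\dots,p_{q+2})}{a\delta}.$$
By (16), $\Pi(t_1)=x+O(\eta)$, and the direction $\theta$ follows Euler's method for $Y$ with step $h$ and error at most $\eta h$ per step.

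Consider a pair in $\Omega$ with $\omega\in\mathcal B$ and $0\le\phi=O(\eta)$. By Gronwall's inequality, its run follows one of the above solutions for a revolution, with an error that tends to zero uniformly as $\eta\to0$. In particular, $\phi$ increases at every step. For small $\eta$, the $\omega$-coordinate of the first iterate at or beyond $\phi=2\pi$ is within $7\varepsilon/8$ of $(F(x),0)$, so it lies in $\mathcal B$ again. This iterate is within $O(\eta)$ of the crossing of $H$.

The same argument thus applies to every revolution, with one fixed $\eta$. Since $F$ is uniformly continuous near $I$, we obtain (19) when $\eta$ is small. Take
$$\Omega_0=\{T\in\Omega:0<\phi<\eta,\ \omega\in\operatorname{int}\mathcal B\}.$$
The continuous family in Theorem 4, at $\phi=\eta/2$ and $\omega=(x,0)$, gives (b). □

The decay condition holds for every $q$ for the flat, Epanechnikov, biweight, and truncated Gaussian kernels of [2], and for the Laplace kernel $e^{-|x|}$. We close with three consequences.

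**Example 1.** Let $k$ be continuous and non-Gaussian, with $r^2k(r)\to0$. Then there is a finite data set in $\mathbb R^5$ on which two centers are chaotic, in the sense that they can reproduce any infinite sequence of coin tosses.

Take $q=1$, $\varepsilon=0.1$, and $F$ with $F(0.2)=F(0.8)=0$ and $F(0.4)=F(0.6)=1$. Put $J_0=[0.2,0.4]$ and $J_1=[0.6,0.8]$. The process is continuous on $\Omega$, and the angle increases strictly along the polygon. So each $x_i$ is a continuous function of the parameter $x$ in (b).

If $x_i$ maps a closed parameter interval onto $J_0$ or $J_1$, then by (19), $x_{i+1}$ takes values below $0.1$ and above $0.9$ on that interval. Hence $x_{i+1}$ maps one closed subinterval onto $J_0$ and another onto $J_1$. By (b), $x_0$ does the same on $[0,1]$. Nested intervals now give, for every binary sequence $(\sigma_i)$, a run with $x_i\in J_{\sigma_i}$ for all $i$. □

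**Example 2.** Let $K$ be non-Gaussian with $r^2k(r)\to0$, and take any map of a finite set of states into itself. Represent the states by points of $[0,1]$ whose closed $\varepsilon$-neighborhoods are disjoint. Let $F$ be constant on each neighborhood, with the next state as its value. The errors in (19) then do not accumulate. On a finite data set in $\mathbb R^5$, two centers perform one transition per revolution, forever and without a mistake. Each initial state is realized by an open set of initial pairs. □

**Example 3.** With the flat kernel, the next pair of centers in $\Omega$ depends only on which data points each center covers. There are finitely many possibilities, so each run from the open set of Theorem 5 enters an exact cycle of length greater than one. Thus splitting each data point evenly between the centers that cover it can make two centers cycle in $\mathbb R^3$, although either center alone would stop after finitely many steps. □
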